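# The Stochastic Proximal Linear Method: A Counterexample and a Short Corrected Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the Stochastic Proximal Linear Method (SPLM) for minimizing an average of $m$ maxima of smooth functions. The main theorem of Hazan, Sabach and Voldman asserts that a certain residual falls below $\varepsilon$ within $O(1/\varepsilon^2)$ iterations. We show that this theorem is false for every $m\ge2$, so it has no proof at full strength. We then prove, in a few lines and in the original generality, a corrected estimate with one additional term. We also show that a suitable choice of the proximal parameter gives an $O(1/\varepsilon^6)$ rate for near-criticality, and almost sure criticality of all limit points, with no further assumption on the objective function.

**2010 Mathematics Subject Classification:** Primary 90C15; Secondary 90C26, 65K05.

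**Keywords:** Stochastic prox-linear method, weak convexity, Moreau envelope, counterexample.

## 1 Introduction

Training a smooth model with the hinge loss leads to a large sum of maxima of smooth functions. For such problems, Hazan, Sabach and Voldman [8] study SPLM, which samples one summand, linearizes the functions inside its maximum and takes a proximal step. Their main result [8, Theorem 3.1] claims an $O(1/\varepsilon^2)$ rate, even when the proximal parameter is constant.

A simpler proof of that statement cannot be given, because **the statement is false**. This paper proves the following instead.

- The claimed rate and the claimed almost sure convergence both fail on a one-dimensional strongly convex problem (Theorem 3.1).
- The estimate derived in [8] becomes true once we add a term measuring the effect of a step on the summands that were not sampled (Theorem 3.2). The proof needs only the Descent Lemma and one subgradient inequality.
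- With scalar proximal matrices, SPLM has a convergence theory free of this term (Theorem 3.3). Neither bounded gradients nor bounded iterates are assumed.

### 1.1 Related work

Stochastic Gradient Descent (SGD) with a constant step size is well known to keep fluctuating around a minimizer (see [2]). Our counterexample places this phenomenon inside the model of [8]. For $m=1$, the proof of Theorem 3.2 is the usual sufficient decrease argument for the deterministic method (cf. [1]).

For diminishing steps, Duchi and Ruan [4] proved that limit points of the stochastic prox-linear method are critical, under conditions that include bounded iterates. The work closest to Theorem 3.3 is that of Davis and Drusvyatskiy [3], who obtained an $O(1/\varepsilon^4)$ rate for uniformly Lipschitz models. The argument of Lemma 3.2 and the use of the Moreau envelope as a potential come from their analysis. Under the same Lipschitz condition, Li and Milzarek [10] showed that the gradient of the envelope tends to zero almost surely.

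In the model of [8], gradients may grow linearly, so the results of [3, 10] do not apply. Such growth has been handled through error bounds [14] and through adaptive step sizes [6]. For oracles whose variance grows quadratically, Fazla et al. [5] proved an $\Omega(1/\varepsilon^6)$ lower bound and studied an algorithm with a Tikhonov term. Wu [13] showed that ordinary SGD attains this bound on smooth problems. We also use a Tikhonov term, but only inside the potential, so the algorithm is unchanged. The weighted summation in Theorem 3.3(i) follows its use for SGD in [9].

### 1.2 Our setting and optimization model

As in [8], the problem is

$$\min_{w\in\mathbb R^p}\Big\{g(w):=\frac1m\sum_{i=1}^m g_i(w)\Big\},\qquad g_i(w)=\max_{\hat y\in Y}g_{i,\hat y}(w).$$

Here $Y$ is finite, each $\nabla g_{i,\hat y}$ is $L_{i,\hat y}$-Lipschitz continuous, and $g\ge\bar g$ on $\mathbb R^p$. We write

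$$L_i=\max_{\hat y\in Y}L_{i,\hat y},\qquad L=\frac1m\sum_{i=1}^mL_i>0,\qquad \Lambda=\Big(\frac1m\sum_{i=1}^mL_i^2\Big)^{1/2},$$

so that $L\le\Lambda\le\sqrt m\,L$. It is further assumed in [8] that each $g_i$ has a piece $g_{i,\hat y}\equiv0$. Our counterexamples have this property, and our positive results do not need it.

## 2 Background

Each function $g_{i,\hat y}+\frac{L_i}2\|\cdot\|^2$ is convex, hence so is $g+\frac L2\|\cdot\|^2$. For such a function the Fréchet and limiting subdifferentials coincide and are non-empty, and $v\in\partial g(z)$ if and only if

$$g(w)\ge g(z)+\langle v,w-z\rangle-\frac L2\|w-z\|^2,\qquad\forall\,w\in\mathbb R^p\tag{2.1}$$

(see [12, Exercise 8.8 and Proposition 8.12] and [3, Lemma 2.1]). In particular, the graph of $\partial g$ is closed. We also use Fermat's rule: if $z$ minimizes $g+q$ and $q$ is smooth, then $-\nabla q(z)\in\partial g(z)$.

**Definition 2.1** (Criticality measure)**.** For $w\in\mathbb R^p$, let

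$$S(w)=\min\Big\{\big(\Lambda^2\|w-z\|^2+\|v\|^2\big)^{1/2}:\ z\in\mathbb R^p,\ v\in\partial g(z)\Big\}.$$

This is a weighted distance from $(w,0)$ to the graph of $\partial g$. It is therefore continuous, and it vanishes exactly at the critical points of $g$. If $S(w)\le\varepsilon$, then $w$ lies within $\varepsilon/\Lambda$ of a point having a subgradient of norm at most $\varepsilon$. This is the notion of near-criticality used in [3].

We need one fact from probability, a special case of the Robbins–Siegmund theorem [11].

**Lemma 2.1.** *Let $X_t$ and $\xi_t$ be non-negative integrable random variables adapted to a filtration $\{\mathbb F_t\}$. If $\mathbb E[X_{t+1}\mid\mathbb F_t]\le X_t+\xi_t$ for all $t$ and $\sum_t\mathbb E[\xi_t]<\infty$, then $X_t$ converges almost surely (a.s.) to a finite limit.*

## 3 Algorithm and Convergence Analysis

The convex model of $g_i$ around $w$ is

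$$H_i(w,z)=\max_{\hat y\in Y}\big\{g_{i,\hat y}(w)+\langle\nabla g_{i,\hat y}(w),z-w\rangle\big\}.$$

It satisfies $H_i(w,w)=g_i(w)$. We denote its subdifferential in $z$ by $\partial_2H_i(w,z)$.

> **SPLM** [8]
>
> 1. Fix $w^0\in\mathbb R^p$.
> 2. For $t=0,1,\ldots$, select a matrix $M_t\succ0$, draw $i_t$ uniformly from $\{1,\ldots,m\}$ independently of the past, and set $w^{t+1}=w^{t+1}_{i_t}$, where
> $$w_i^{t+1}=\operatorname*{argmin}_{z\in\mathbb R^p}\Big\{H_i(w^t,z)+\frac12\|z-w^t\|_{M_t}^2\Big\}.\tag{3.1}$$

Here $\|x\|_M^2=x^TMx$. The matrix $M_t$ is measurable with respect to $\mathbb F_t=\sigma(i_0,\ldots,i_{t-1})$, so each iterate takes finitely many values. The optimality condition of (3.1) gives the vectors used in [8, (3.13)]:

$$u_i^t:=M_t(w^t-w_i^{t+1})\in\partial_2H_i(w^t,w_i^{t+1}),\qquad u^t:=\frac1m\sum_{i=1}^mu_i^t.\tag{3.2}$$

The statement in question is the following.

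**Claim** ([8, Theorem 3.1])**.** *If $M_t\succeq\beta I$, where $\beta=Lm/\gamma$ and $0<\gamma<2$, then*

$$\min_{0\le t<T}\mathbb E\big[\|u^t\|_{M_t^{-2}}\big]\le\varepsilon\tag{3.3}$$

*whenever $T\ge\frac{L(2-\gamma)}{2\gamma\varepsilon^2}\,(g(w^0)-\bar g)$.*

### 3.1 Mathematical Toolbox

The first lemma bounds the error of the models.

**Lemma 3.1.** *For all $w,z\in\mathbb R^p$,*

$$\Big|g(z)-\frac1m\sum_{i=1}^mH_i(w,z)\Big|\le\frac L2\|z-w\|^2.$$

*Proof.* By the Descent Lemma, $g_{i,\hat y}(z)$ differs from its linearization at $w$ by at most $\frac{L_i}2\|z-w\|^2$. The maxima over $\hat y$ therefore differ by at most the same amount. Now average over $i$. □

The second lemma is needed only in Section 3.4. Set

$$G_i(w)=\max_{\hat y\in Y}\|\nabla g_{i,\hat y}(w)\|,\qquad G(w)=\Big(\frac1m\sum_{i=1}^mG_i(w)^2\Big)^{1/2},\qquad\sigma=G(w^0).$$

The function $H_i(w,\cdot)$ is $G_i(w)$-Lipschitz continuous. Since $G_i(w)\le G_i(w^0)+L_i\|w-w^0\|$, the triangle inequality in $\mathbb R^m$ gives

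$$G(w)\le\sigma+\Lambda\|w-w^0\|.\tag{3.4}$$

**Lemma 3.2.** *Let $\alpha>0$, and let $w_i^+$ minimize $\Psi_i:=H_i(w,\cdot)+\frac1{2\alpha}\|\cdot-w\|^2$. If $v\in\partial g(z)$ and $r=w-z$, then*

$$\frac1m\sum_{i=1}^m\|w_i^+-z\|^2\le\|r\|^2+2\alpha\big(L\|r\|^2-\langle v,r\rangle\big)+\alpha^2G(w)^2.$$

*Proof.* For every $x$,

$$\Psi_i(x)\ge g_i(w)-G_i(w)\|x-w\|+\frac1{2\alpha}\|x-w\|^2\ge g_i(w)-\frac\alpha2G_i(w)^2.$$

Since $\Psi_i$ is $(1/\alpha)$-strongly convex,

$$\|w_i^+-z\|^2\le2\alpha\big(\Psi_i(z)-\Psi_i(w_i^+)\big)\le\|r\|^2+2\alpha\big(H_i(w,z)-g_i(w)\big)+\alpha^2G_i(w)^2.$$

By Lemma 3.1, the average of $H_i(w,z)-g_i(w)$ is at most $g(z)-g(w)+\frac L2\|r\|^2$. By (2.1), this is at most $L\|r\|^2-\langle v,r\rangle$. □

### 3.2 A Counterexample

We show that the Claim fails for every bounded choice of the matrices, including $M_t=\beta I$.

**Theorem 3.1.** *Let $m\ge2$ and $0<\gamma<2$. Let $\lfloor m/2\rfloor$ of the numbers $a_1,\ldots,a_m$ equal $1$, let as many equal $-1$, and let the remaining one, if any, equal $0$. Take $p=1$, $w^0=1$ and*

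$$g_i(w)=\max\Big\{0,\ 3+\frac12(w-a_i)^2\Big\},$$

*so that $L=1$ and $\beta=m/\gamma$. If $\beta\le M_t\le B$ for all $t$ and some constant $B$, then*

$$\mathbb E\big[\|u^t\|_{M_t^{-2}}\big]\ge\frac2{3B^2},\qquad\forall\,t\ge0.$$

*Hence, for $\varepsilon<2/(3B^2)$, no $T$ satisfies (3.3). Moreover, with probability one, $\{w^t\}$ does not converge.*

*Proof.* Let $w,z\in[-1,1]$. The linearization of the quadratic piece at $w$, evaluated at $z$, equals

$$3+\tfrac12(z-a_i)^2-\tfrac12(z-w)^2\ge1.$$

The zero piece is therefore inactive, and

$$\partial_2H_i(w,z)=\{w-a_i\},\qquad\forall\,w,z\in[-1,1].\tag{3.5}$$

Suppose that $w^t\in[-1,1]$. Since $M_t>1$, the point

$$\Big(1-\frac1{M_t}\Big)w^t+\frac{a_i}{M_t}$$

lies in $[-1,1]$. By (3.5) it satisfies the optimality condition of (3.1), so it equals $w_i^{t+1}$. By induction all iterates lie in $[-1,1]$. Thus $u_i^t=w^t-a_i$ and $u^t=w^t$.

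If $a_i=1$ and $a_j=-1$, then

$$|w_i^{t+1}|+|w_j^{t+1}|\ge w_i^{t+1}-w_j^{t+1}=\frac2{M_t}\ge\frac2B.$$

There are $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of this kind, so $\mathbb E[|w^{t+1}|\mid\mathbb F_t]\ge2/(3B)$. Also $|w^0|=1\ge2/(3B)$. The first assertion follows because $\|u^t\|_{M_t^{-2}}\ge|w^t|/B$.

Finally, $a_{i_t}=w^t+M_t(w^{t+1}-w^t)$, so convergence of $w^t$ would force convergence of $a_{i_t}$. But a.s. $a_{i_t}$ takes both values $\pm1$ infinitely often. □

**Remark 3.1** (Notation)**.** The arguments of $H_i$ appear in both orders in [8], and the dependence of $w^{t+1}$ on $i$ is suppressed there. This does not affect the counterexample. By (3.5), choosing $u_i^t$ in $\partial_2H_i(w^t,w^{t+1})$ gives $u^t=w^t$, and choosing it in $\partial_2H_i(w^{t+1},w^t)$ gives $u^t=w^{t+1}$. The same lower bound holds in both cases.

**Remark 3.2** (The faulty step)**.** Between (3.12) and (3.15) of [8], a term $\max_{\hat y}\langle\nabla g_{i,\hat y}(w^t),-x\rangle$ is replaced by $-\max_{\hat y}\langle\nabla g_{i,\hat y}(w^t),x\rangle$. In the presence of a zero piece, the first is non-negative and the second is non-positive, so the upper bound is lost.

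**Remark 3.3** (Hinge losses)**.** The failure also occurs for a linear classifier. Take three samples with input $1$ and labels $1,1,2$. With $w\in\mathbb R^2$ and $s=w_1-w_2$, the losses are

$$g_1=g_2=\max\{0,1-s\},\qquad g_3=\max\{0,1+s\}.$$

The pieces are affine, so we may take $L_{i,\hat y}=\gamma/3$ and $M_t=\beta I=I$. From either of the values $s=\pm1$, indices $1$ and $2$ lead to $s=1$, while index $3$ leads to $s=-1$. Each step is $0$ or $\pm(1,-1)$. Starting at $s=-1$, we get $\|u^t\|\ge\sqrt2/3$ for all $t$.

### 3.3 The Corrected Rate

A step computed from $g_i$ decreases the model of $g_i$, but it may increase the other models. We record this effect in

$$\delta_t=\frac1{m^2}\sum_{i=1}^m\sum_{j\ne i}\big(H_j(w^t,w_i^{t+1})-g_j(w^t)\big).$$

**Theorem 3.2.** *Suppose that $M_t\succeq\beta I$, where $\beta=Lm/\gamma$ and $0<\gamma<2$. Put $\kappa=L(2-\gamma)/(2\gamma)$. Then, for all $t\ge0$ and $T\ge1$,*

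$$\mathbb E[g(w^{t+1})\mid\mathbb F_t]+\frac\kappa m\sum_{i=1}^m\|u_i^t\|^2_{M_t^{-2}}\le g(w^t)+\delta_t,\tag{3.6}$$

$$\min_{0\le t<T}\Big(\mathbb E\big[\|u^t\|_{M_t^{-2}}\big]\Big)^2\le\frac1{\kappa T}\Big(g(w^0)-\bar g+\sum_{t=0}^{T-1}\mathbb E[\delta_t]\Big).\tag{3.7}$$

*Proof.* Let $d_i=w_i^{t+1}-w^t$, so that $\|d_i\|=\|u_i^t\|_{M_t^{-2}}$. The subgradient inequality for (3.2) gives

$$H_i(w^t,w_i^{t+1})\le g_i(w^t)+\langle u_i^t,d_i\rangle\le g_i(w^t)-\beta\|d_i\|^2.$$

Since $\beta/m-L/2=\kappa$, Lemma 3.1 yields

$$g(w_i^{t+1})\le g(w^t)-\kappa\|d_i\|^2+\frac1m\sum_{j\ne i}\big(H_j(w^t,w_i^{t+1})-g_j(w^t)\big).$$

Averaging over $i$ proves (3.6). For (3.7), take expectations, sum over $t<T$, and use $g\ge\bar g$ together with Jensen's inequality in the form

$$\Big(\mathbb E\big[\|u^t\|_{M_t^{-2}}\big]\Big)^2\le\frac1m\sum_{i=1}^m\mathbb E\big[\|u_i^t\|^2_{M_t^{-2}}\big].\qquad\square$$

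Without $\delta_t$, inequality (3.6) is the one asserted in [8, Proposition 3.2]. The added term cannot be reduced in general: in the example of Theorem 3.1 with $M_t=\beta$, every inequality leading to (3.6) is an equality.

If $\mathbb E[\delta_t]\le0$ for all $t$, then (3.3) holds for

$$T\ge\frac{2\gamma}{L(2-\gamma)\varepsilon^2}\big(g(w^0)-\bar g\big).\tag{3.8}$$

This covers $m=1$. It also covers summands whose pieces depend on disjoint groups of coordinates, provided that $M_t$ is diagonal. In both cases $\delta_t=0$.

**Remark 3.4** (The constant)**.** The factor $1/\kappa$ in (3.8) agrees with the last display of the proof in [8], whereas the Claim has $\kappa$. The latter is wrong even for $m=1$. Take $g(w)=\max\{0,3+w^2/2\}$, $\bar g=3$, $w^0=1$ and $\gamma=M_0=1$, so that $u^0=1$. For $\varepsilon=1/2$ the Claim allows $T=1$, and (3.3) fails. In the same example, (3.7) with $T=1$ is an equality.

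### 3.4 Convergence Analysis of SPLM

We now give guarantees that do not involve $\delta_t$. In this subsection $M_t=\beta_tI$ with deterministic $\beta_t\ge\Lambda/2$. This lower bound follows from the condition $\beta_t\ge Lm/\gamma$ of the Claim. Put

$$D=g(w^0)-\bar g+\sigma^2/\Lambda.$$

In the proofs we may assume that

$$w^0=0,\qquad\bar g=0,\qquad L\le\Lambda=1.\tag{3.9}$$

Indeed, replace $g_{i,\hat y}(w)$ by $(g_{i,\hat y}(w^0+w)-\bar g)/\Lambda$ and $\beta_t$ by $\beta_t/\Lambda$. This translates the iterates, preserves $\|u^t\|_{M_t^{-2}}$, and divides $S$, $\sigma$ and $D$ by $\Lambda$.

Under (3.9), for $0<\alpha\le2$, our potential is

$$V_\alpha(w)=\min_{z\in\mathbb R^p}\Big\{g(z)+\|w-z\|^2+\frac{\sqrt\alpha}2\big(\|z\|^2+\sigma^2\big)\Big\}.\tag{3.10}$$

The minimum is attained because $g$ is continuous and non-negative. The potential is non-negative and non-decreasing in $\alpha$, and $V_\alpha(0)\le D$. Its last term allows it to control the growth of the gradients.

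**Proposition 3.1** (One-step estimates)**.** *Assume (3.9). Let $0<\alpha\le2$ and $w\in\mathbb R^p$, and let $w_i^+$ be as in Lemma 3.2. Then:*

*(i)* $\ \alpha^2G(w)^2\le\frac{11}2\alpha^{3/2}V_\alpha(w)$.

*(ii)* $\ \frac1m\sum_iV_\alpha(w_i^+)\le(1+7\alpha^{3/2})V_\alpha(w)-\frac\alpha3S(w)^2$.

*(iii)* $\ \frac1m\sum_iS(w_i^+)^2\le(1+3\alpha)S(w)^2+\alpha^2G(w)^2$.

*Proof.* Let $z$ attain the minimum in (3.10), and put $r=w-z$. By (3.4), the Cauchy–Schwarz inequality and $g(z)\ge0$,

$$G(w)^2\le(\sigma+\|z\|+\|r\|)^2\le\Big(\frac2{\sqrt\alpha}+\frac2{\sqrt\alpha}+1\Big)V_\alpha(w).$$

Since $4+\sqrt\alpha\le11/2$, this proves (i).

By Fermat's rule, $v:=2r-\sqrt\alpha\,z$ belongs to $\partial g(z)$, so $\|r\|^2+\|v\|^2\ge S(w)^2$. Moreover, $\|2r-v\|^2=\alpha\|z\|^2\le2\sqrt\alpha\,V_\alpha(w)$. Therefore

$$\begin{aligned}6\big(\|r\|^2-\langle v,r\rangle\big)&=2\|2r-v\|^2-\|r\|^2-\|v\|^2-\|r-v\|^2\\&\le4\sqrt\alpha\,V_\alpha(w)-S(w)^2.\end{aligned}$$

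Use the same $z$ as a candidate in the definition of $V_\alpha(w_i^+)$. Then Lemma 3.2, the last display and (i) give

$$\begin{aligned}\frac1m\sum_{i=1}^mV_\alpha(w_i^+)-V_\alpha(w)&\le\frac1m\sum_{i=1}^m\|w_i^+-z\|^2-\|r\|^2\\&\le\Big(\frac43+\frac{11}2\Big)\alpha^{3/2}V_\alpha(w)-\frac\alpha3S(w)^2.\end{aligned}$$

This proves (ii).

For (iii), let $(z,v)$ instead attain the minimum defining $S(w)$, and again put $r=w-z$. Then $S(w_i^+)^2\le\|w_i^+-z\|^2+\|v\|^2$. Average over $i$, apply Lemma 3.2, and use

$$2\big(\|r\|^2-\langle v,r\rangle\big)\le3\|r\|^2+\|v\|^2\le3S(w)^2.\qquad\square$$

We can now state the convergence result, in the original scaling.

**Theorem 3.3.** *Consider the model of Section 1.2, and run SPLM with $M_t=\beta_tI$, where $\Lambda/2\le\beta_0\le\beta_1\le\cdots$ are deterministic.*

*(i) If $\beta_t\equiv\beta$, for example $\beta=Lm/\gamma$ with $0<\gamma<2$, then for every $T\ge1$,*

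$$\min_{0\le t<T}\mathbb E\big[S(w^t)^2\big]\le3\Lambda D\Big(\frac\beta{\Lambda T}+7\sqrt{\Lambda/\beta}\Big).$$

*For $\beta=\Lambda T^{2/3}$, the right-hand side equals $24\Lambda D\,T^{-1/3}$.*

*(ii) If $\Gamma:=\sum_t(\Lambda/\beta_t)^{3/2}<\infty$, then (3.3) holds for every positive integer $T\ge6\Gamma e^{7\Gamma}D/(\Lambda\varepsilon^2)$.*

*(iii) If $\Gamma<\infty$ and $\sum_t1/\beta_t=\infty$, then a.s. $S(w^t)\to0$ and every limit point of $\{w^t\}$ is a critical point of $g$.*

*Proof.* Assume (3.9). Write $\alpha_t=1/\beta_t$, $\nu_t=\mathbb E[V_{\alpha_t}(w^t)]$ and $s_t=\mathbb E[S(w^t)^2]$. Since $V_{\alpha_{t+1}}\le V_{\alpha_t}$, Proposition 3.1(ii) gives

$$\nu_{t+1}+\frac{\alpha_t}3s_t\le(1+7\alpha_t^{3/2})\nu_t,\qquad\nu_0\le D.\tag{3.11}$$

(i) Let $\alpha=1/\beta$ and $q=1+7\alpha^{3/2}$. Dividing (3.11) by $q^{t+1}$ and summing yields $\frac\alpha3\sum_{t<T}q^{-t-1}s_t\le D$. By Bernoulli's inequality,

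$$\sum_{t=0}^{T-1}q^{-t-1}=\frac{1-q^{-T}}{q-1}\ge\frac T{1+T(q-1)}.$$

Hence $\min_{t<T}s_t\le3D\big(1/(\alpha T)+7\sqrt\alpha\big)$, which is the assertion.

(ii) From (3.11), $\nu_t\le e^{7\Gamma}D$ for all $t$. Proposition 3.1(i) then gives

$$\sum_{t=0}^\infty\alpha_t^2\,\mathbb E\big[G(w^t)^2\big]\le6\Gamma e^{7\Gamma}D.\tag{3.12}$$

By (3.2) and the Lipschitz continuity of $H_i(w^t,\cdot)$, we have $\|u_i^t\|\le G_i(w^t)$. Thus $\|u^t\|_{M_t^{-2}}\le\alpha_tG(w^t)$. By (3.12) and Jensen's inequality, the square of the left-hand side of (3.3) is at most $6\Gamma e^{7\Gamma}D/T$.

(iii) Summing (3.11) gives

$$\sum_{t=0}^\infty\alpha_ts_t\le3D\big(1+7\Gamma e^{7\Gamma}\big)<\infty.\tag{3.13}$$

By Proposition 3.1(iii), (3.12) and (3.13), Lemma 2.1 applies with

$$X_t=S(w^t)^2,\qquad\xi_t=3\alpha_tS(w^t)^2+\alpha_t^2G(w^t)^2.$$

Thus $S(w^t)^2$ converges a.s. By (3.13), $\sum_t\alpha_tS(w^t)^2<\infty$ a.s. Since $\sum_t\alpha_t=\infty$, the limit must be $0$. Finally, $S$ is continuous and vanishes only at critical points. □

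Parts (ii) and (iii) both apply to $\beta_t=(Lm/\gamma)(t+1)^a$ with $2/3<a\le1$. For this choice, which the hypotheses of the Claim permit, the residual bound (3.3) holds after $O(1/\varepsilon^2)$ iterations and a.s. all limit points are critical.

Theorem 3.3 is weaker than what was announced in [8]. It requires scalar matrices, and it does not assert that the iterates converge. Moreover, the residual $\|u^t\|_{M_t^{-2}}$ is the length of the conditional mean step, so it can be small merely because $M_t$ is large. Part (ii) is therefore not a rate for finding critical points. The rate we prove for that purpose is the $O(1/\varepsilon^6)$ bound of part (i), and we do not claim that it is optimal for this model.
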